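# Covariance divergence in the modified Kalman filter for non-causal systems with random switching modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yu and Fabiani estimate the states of a non-causal system with random switching modes (NCS-RSM) by two Kalman filters that run in opposite directions of time. Each treats the prediction error of the other as measurement noise. We ask when the covariances computed by this scheme stay bounded in probability as the data record grows. We assume observable subsystems, positive definite noise covariances, and two known, mutually independent i.i.d. mode sequences. Let $h_c,h_a$ be the sums of the positive Lyapunov exponents of the two subsystems. In every dimension, the covariances stay bounded if $e^{-2h_c}+e^{-2h_a}>1$. For time-invariant single-output systems this condition is also necessary. For scalar switching systems we give an exact criterion, which shows that switching between two divergent modes can restore boundedness. For a family of scalar systems we find the blow-up at the threshold, which is doubly exponential. We also prove that the computed covariances give the true errors in a high-dimensional limit with randomly rotated dynamics.

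## 1 Introduction

The output of a non-causal system adds a state that evolves forward in time to one that evolves backward. To identify such systems under random switching, Zhang, Yu and Fabiani [1] use an expectation-maximization method whose E-step relies on a modified Kalman filter (KF). The forward gain of this filter depends on the backward covariance, and conversely. Its Riccati equations therefore form a nonlinear two-point boundary value problem with random coefficients.

The coupling can feed on itself: a large forward covariance degrades the backward filter, which in turn degrades the forward one. For stable subsystems, the open-loop covariances limit this effect. However, parameter iterates need not be stable, and the first numerical example of [1] already has an exponentially unstable causal part (Section 5.1). This leads to our question. *How much instability can the two filters sustain together, and does switching help or harm?*

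### 1.1 Literature review

Mixed causal and anticausal state-space models are studied in [2] and, recently, in [3]. The solvability and growth of the coupled covariance equations are not examined in [1].

For a single KF with stationary random coefficients, Bougerol [4] obtains a stationary covariance under weak observability and controllability, with no restriction on the Lyapunov exponents. The known threshold for intermittent observations [5] concerns the mean covariance rather than boundedness in probability [6]. Thresholds involving the product of the unstable eigenvalues arise under signal-to-noise constraints [7, 8], and [9] gives sufficient conditions for two plants sharing an interference channel. Our time-invariant threshold can be read as the bound of [7] imposed on both filters at once. These results concern recursions that run in one direction of time.

Related approximations include block-diagonal KFs [10] and Gaussian belief propagation [11, 12], whose variances are exact on a computation tree. Theorem 1 below realizes that tree by random rotations. Lemma 1 uses the standard monotonicity and scaling argument of [13].

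The linearization of our scalar equations is the first-moment equation of a branching random walk in a random environment. Theorem 3 is modelled on the survival criteria for such walks [14, 15], although we prove it directly for the filter. Theorem 4 uses Lifshitz's principle that the longest favourable run governs a spectral edge, as in [16]. We know of no earlier boundedness criterion for the coupled equations considered here.

### 1.2 Summary of contribution

Under the two standing assumptions of Section 2, we obtain the following.

1. The covariance equations have a unique solution. It gives the true error per coordinate for randomly rotated copies of the system, in the limit of many copies (Theorem 1).
2. In every dimension, the covariances blow up along a deterministic subspace of the output space. If its dimension is $r\ge1$, then $e^{-2h_c/r}+e^{-2h_a/r}\le1$ (Theorem 2). The resulting sufficient condition for boundedness is the best possible in terms of $h_c,h_a$. It can fail if the subsystems share one switching sequence.
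3. For scalar systems we characterize divergence exactly (Theorem 3). In a scalar family at distance $\varepsilon$ from the threshold, the covariance has size $\exp\exp((c+o(1))/\sqrt\varepsilon)$, with $c$ explicit (Theorem 4).

### 1.3 Paper organization

Section 2 introduces the filter, and Section 3 explains what its covariances represent. Section 4 contains the divergence results, which Section 5 illustrates. All proofs are in Appendix A.

*Notation:* The symbol $\preceq$ denotes the positive semidefinite order, $\otimes$ the Kronecker product, and $\|\cdot\|$ the spectral norm. The index $k$ ranges over $\{c,a\}$. The Mahler measure of a matrix $A$ with eigenvalues $\mu_i$ is $\mathsf M(A)=\prod_i\max(1,|\mu_i|)$.

## 2 Mathematical formulation

### 2.1 System model description

The NCS-RSM of [1] is
$$
\begin{aligned}
x_c(t)&=A_{c,t}x_c(t-1)+v_c(t),\\
x_a(t)&=A_{a,t}x_a(t+1)+v_a(t),\\
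y(t)&=C_{c,t}x_c(t)+C_{a,t}x_a(t)+v_m(t)\in\mathbb R^{n_y}.
\end{aligned}\tag{1}
$$
Here $A_{k,t}=A_k(s_k(t))$, with $s_k(t)\in\{1,\dots,m_k\}$, and likewise for $C_{k,t}$ and $\Sigma_{k,t}$. Given the modes, the noises are independent centred Gaussian vectors with covariances $\Sigma_{c,t},\Sigma_{a,t},\Sigma_m$.

**Standing Assumption 1.** The sequences $s_c,s_a$, indexed by $\mathbb Z$, are i.i.d. and mutually independent, with $\pi_i^k=\mathbb P[s_k(t)=i]>0$. All noise covariances are positive definite.

**Standing Assumption 2.** For each $k$ there is a word of modes $i_0,\dots,i_L$ such that the matrices
$$C_k(i_0),\quad C_k(i_1)A_k(i_1),\quad\dots,\quad C_k(i_L)A_k(i_L)\cdots A_k(i_1)$$
have no common nonzero kernel vector.

**Remark 1.** One observable mode in each subsystem is enough for Standing Assumption 2. We assume neither stability nor invertibility.

The *entropy* $h_k$ is the sum, with multiplicities, of the positive Lyapunov exponents of the i.i.d. products of the matrices $A_{k,t}$. With a single mode, $h_k=\log\mathsf M(A_k)$.

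### 2.2 Problem statement

Fix a horizon $H=\{t_0,\dots,t_1\}$. As in [1], the states $x_c(t_0-1)$ and $x_a(t_1+1)$ are known and initialize the estimates. We supply the filter with the true modes, so mode estimation plays no role. The modified KF is
$$
\begin{aligned}
\hat x_c^-(t)&=A_{c,t}\hat x_c(t-1),\qquad \hat x_a^-(t)=A_{a,t}\hat x_a(t+1),\\
\hat x_k(t)&=\hat x_k^-(t)+K_k(t)\big(y(t)-C_{c,t}\hat x_c^-(t)-C_{a,t}\hat x_a^-(t)\big).
\end{aligned}\tag{2}
$$
With the usual prediction step, its gains are determined by
$$
\begin{aligned}
P_c^-(t)&=A_{c,t}P_c(t-1)A_{c,t}^\top+\Sigma_{c,t},& P_c(t_0-1)&=0,\\
P_a^-(t)&=A_{a,t}P_a(t+1)A_{a,t}^\top+\Sigma_{a,t},& P_a(t_1+1)&=0,\\
D_k(t)&=C_{k,t}P_k^-(t)C_{k,t}^\top,& S(t)&=D_c(t)+D_a(t)+\Sigma_m,\\
K_k(t)&=P_k^-(t)C_{k,t}^\top S(t)^{-1},& P_k(t)&=(I-K_k(t)C_{k,t})P_k^-(t).
\end{aligned}\tag{3}
$$

**Definition 1.** The filter is *bounded* if, almost surely (a.s.), $\|P_c^-(0)\|$ and $\|P_a^-(0)\|$ stay bounded as $H\uparrow\mathbb Z$. It is *divergent* if both tend to infinity a.s.

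The problem is to decide which case occurs.

## 3 The covariance equations of the modified KF

We first check that (3) is well posed.

**Lemma 1.** *For every horizon and all mode sequences, (3) has a unique positive semidefinite solution. The matrices $P_k^-(t),P_k(t)$ are nondecreasing in $H$. If each noise covariance $\Sigma$ is replaced by $\Sigma'\preceq L\Sigma$, the new covariances are at most $L$ times the old ones.*

Thus boundedness does not depend on the noise covariances. In the bounded case, the limits as $H\uparrow\mathbb Z$ form a stationary solution of (3) on $\mathbb Z$. It dominates all finite-horizon solutions, which are therefore bounded in probability, uniformly in $H$ and $t$.

Equations (3) neglect the correlations between the two prediction errors and the noise, so in general they do not give the true error covariances. They become exact in the following limit. Let $O_c,O_a$ be independent Haar-distributed $d\times d$ orthogonal matrices, drawn once and known to the filter. The *$d$-fold rotated system* has parameters
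$$A_k(i)\otimes O_k,\qquad C_k(i)\otimes I_d,\qquad \Sigma_k(i)\otimes I_d,\qquad\Sigma_m\otimes I_d .$$
Its solution of (3) is $P_k^-(t)\otimes I_d$. Let $\tau_d$ replace every $d\times d$ block of a matrix by its trace divided by $d$.

**Theorem 1.** *Fix the horizon and the modes. Almost surely, for all large $d$, equations (2) for the $d$-fold rotated system have a unique solution, and*
$$\lim_{d\to\infty}\tau_d\,\mathrm{Cov}\big[x_k(t)-\hat x_k^-(t)\,\big|\,O_c,O_a\big]=P_k^-(t),\qquad t\in H.$$

Hence, when (3) diverges, the true error per coordinate is unbounded over the rotated systems and the horizons.

## 4 Boundedness and divergence

### 4.1 Systems of arbitrary dimension

Our main result locates the blow-up and bounds the entropy needed to produce it.

**Theorem 2.** *There is a deterministic subspace $W\subseteq\mathbb R^{n_y}$ such that, a.s., for all $t$, $k$ and $\xi$,*
$$\sup_H\ \xi^\top D_k(t)\xi<\infty\iff\xi\perp W .$$
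*The filter is bounded if $W=\{0\}$. Otherwise it is divergent, and $r=\dim W$ satisfies*
$$e^{-2h_c/r}+e^{-2h_a/r}\le1.\tag{4}$$

**Corollary 1.**

1. *The filter is bounded whenever*
$$e^{-2h_c}+e^{-2h_a}>1.\tag{5}$$
2. *Suppose the $A_c(i)$ are invertible and have no common nontrivial invariant subspace, and some $C_c(i)$ has full row rank. Then $e^{-2h_c/n_y}+e^{-2h_a/n_y}>1$ suffices.*
3. *If $m_c=m_a=n_y=1$, the filter is bounded if and only if $\mathsf M(A_c)^{-2}+\mathsf M(A_a)^{-2}>1$.*

**Remark 2.** By part 3, every pair of entropies violating (5) is attained by a divergent time-invariant system. At given entropies, the absence of switching is therefore the worst case for boundedness. Part 2 is sharp as well. Take $C_k=I$, unit noise covariances, and each $A_k(i)$ equal to $e^{h_k/n_y}$ times an orthogonal matrix. Then (3) reduces to the scalar time-invariant equations.

### 4.2 Scalar systems

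Under switching, (5) is far from necessary. Let both states and the output be scalar, with all $A_k(i),C_k(i)$ nonzero. Put $\lambda_k=\mathbb E\log|A_{k,t}|$ and
$$f(i,j)=\frac{C_a(j)^2}{A_c(i)^2C_c(i)^2},\qquad g(i,j)=\frac{C_c(i)^2}{A_a(j)^2C_a(j)^2}.$$
Write $f_t,g_t$ for their values at $(s_c(t),s_a(t))$, and set $\kappa_t=g_tf_{t+1}$. Consider the condition
$$\text{there is }z>0\text{ such that}\quad f(i,j)/z+g(i,j)z\le1\quad\text{for all }i,j.\tag{6}$$
Under (6), the continued fraction
$$\zeta_t=1-\cfrac{\kappa_t}{1-\cfrac{\kappa_{t+1}}{1-\cdots}}$$
converges and is bounded away from zero (Lemma 3). Let $\gamma=\mathbb E\log\zeta_0$.

**Theorem 3.** *For a scalar system with nonzero coefficients, the filter is divergent if and only if (6) holds and*
$$\gamma+2\min(\lambda_c,\lambda_a)\ge0 .$$

**Corollary 2.** *In the setting of Theorem 3:*

1. *If $C_c,C_a$ do not depend on the mode, one pair of modes with $|A_c(i)A_a(j)|<2$ makes the filter bounded. This holds however rare that pair is and however unstable the other modes are.*
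2. *If $\lambda_c=\lambda_a$, the filter is divergent if and only if (6) holds.*

Boundedness that relies on rare modes can come with very large covariances.

**Theorem 4.** *Consider a scalar system with all $C_k(i)=1$, with $m_c,m_a\ge2$, and with $A_c(1)^2=A_a(1)^2=2-\varepsilon$. Keep all other parameters fixed, with $A_k(i)^2>2$ for $i\ge2$. The filter is divergent for $\varepsilon=0$ and bounded for $0<\varepsilon<2$. As $\varepsilon\downarrow0$, the stationary limit satisfies*
$$\sqrt\varepsilon\,\log\log P_c^-(0)\longrightarrow\pi\log\frac1{\pi_1^c\pi_1^a}\qquad\text{in probability}.$$

For comparison, with mode 1 alone and unit noises, the stationary covariance solves $\varepsilon P^2-(3-\varepsilon)P-1=0$, so $P\sim3/\varepsilon$.

## 5 Examples

### 5.1 Example 1: The academic system of [1]

In that example,
$$A_c(1)=\begin{bmatrix}1&0.2\\0.3&0.8\end{bmatrix},\qquad A_c(2)=\begin{bmatrix}0.8&0.2\\0.3&0.5\end{bmatrix},$$
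with probabilities $0.7$ and $0.3$. For $x=(1,0.7)^\top$ we have $A_c(1)x\ge1.14x$ and $A_c(2)x\ge0.92x$ entrywise. Hence $h_c\ge0.7\log1.14+0.3\log0.92>0.06$, and the causal part is exponentially unstable.

The anticausal modes are the identity and a matrix with eigenvalues $0.7\pm\sqrt{0.07}$, so $h_a=0$. Causal mode 1 and anticausal mode 2 are observable. By (5), the filter is bounded.

### 5.2 Example 2: Switching between divergent modes

Take $A_c=A_a=2$, $C_c=C_a=1$ and unit noises. The filter diverges by Corollary 1, and by Theorem 1 its true error is unbounded over the rotated systems. Yet in those systems
$$y(t)-2O_ay(t+1)=(I-4O_aO_c)x_c(t)+\text{noise of covariance }10I .$$
Two outputs thus recover $x_c(t)$ with error covariance at most $\frac{10}9I$. The divergence is caused by the filter, since the estimation problem itself is easy.

Now let $C_c$ switch between $1$ and $L>1$. Either mode alone gives a divergent filter. Condition (6) requires both $z$ and $L^2z$ to lie in $[2-\sqrt3,2+\sqrt3]$. By Corollary 2, for any positive mode probabilities, the switching filter is bounded exactly when $L>2+\sqrt3$.

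### 5.3 Example 3: A shared switching sequence

Give both subsystems the modes $(A,C)=(2,1)$ and $(1,0)$, with probabilities $1/4$ and $3/4$, and unit noises. The left side of (5) equals $\sqrt2$, so independent switching gives a bounded filter.

Suppose instead that $s_c=s_a$. The second mode only adds noise to both covariances. Their values at the times of the first mode therefore form a supersolution, in the sense of the proof of Lemma 1, of the divergent time-invariant equations of Example 2. The filter diverges, so independence cannot be dropped from Theorem 2.

## 6 Conclusion

Unlike a single KF, the modified KF can diverge although both subsystems are observable. Under independent i.i.d. switching, condition (5) excludes this in every dimension, and no weaker condition on the entropies alone does so. We obtained exact criteria for time-invariant single-output systems and for scalar switching systems.

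An exact criterion for general multivariable switching systems remains open. So does the behaviour of the true error at a fixed dimension, which Theorem 1 does not address.

## References

[1] Y. Zhang, C. Yu, & F. Fabiani (2025). Identification of non-causal systems with random switching modes (extended version). arXiv:2503.13973.

[2] M. Verhaegen (1996). A subspace model identification solution to the identification of mixed causal, anti-causal LTI systems. SIAM J. Matrix Anal. Appl., 17, 332–347.

[3] F. B. Krabbe (2026). Causal non-causal state space models and the modelling of financial bubbles. arXiv:2608.28115.

[4] P. Bougerol (1993). Kalman filtering with random coefficients and contractions. SIAM J. Control Optim., 31, 942–959.

[5] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, & S. S. Sastry (2004). Kalman filtering with intermittent observations. IEEE Trans. Automat. Control, 49, 1453–1464.

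[6] S. Kar, B. Sinopoli, & J. M. F. Moura (2012). Kalman filtering with intermittent observations: weak convergence to a stationary distribution. IEEE Trans. Automat. Control, 57, 405–420.

[7] J. H. Braslavsky, R. H. Middleton, & J. S. Freudenberg (2007). Feedback stabilization over signal-to-noise ratio constrained channels. IEEE Trans. Automat. Control, 52, 1391–1403.

[8] B. Han, O. Sabag, V. Kostina, & B. Hassibi (2024). Coded Kalman filtering over MIMO Gaussian channels with feedback. arXiv:2406.17196.

[9] A. A. Zaidi, T. J. Oechtering, & M. Skoglund (2014). Stabilization of noisy plants over a Gaussian interference channel. Iran Workshop on Communication and Information Theory.

[10] L. Pogorelyuk, C. W. Rowley, & N. J. Kasdin (2019). An efficient approximation of the Kalman filter for multiple systems coupled via low-dimensional stochastic input. arXiv:1911.10443.

[11] Y. Weiss, & W. T. Freeman (2001). Correctness of belief propagation in Gaussian graphical models of arbitrary topology. Neural Comput., 13, 2173–2200.

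[12] P. Rusmevichientong, & B. Van Roy (2001). An analysis of belief propagation on the turbo decoding graph with Gaussian densities. IEEE Trans. Inform. Theory, 47, 745–765.

[13] R. D. Yates (1995). A framework for uplink power control in cellular radio systems. IEEE J. Sel. Areas Commun., 13, 1341–1347.

[14] F. Comets, M. V. Menshikov, & S. Yu. Popov (1998). One-dimensional branching random walk in random environment: a classification. Markov Process. Related Fields, 4, 465–477.

[15] N. Gantert, S. Müller, S. Popov, & M. Vachkovskaia (2010). Survival of branching random walks in random environment. J. Theoret. Probab., 23, 1002–1014.

[16] M. Bishop, & J. Wehr (2012). Ground state energy of the one-dimensional discrete random Schrödinger operator with Bernoulli potential. J. Stat. Phys., 147, 529–541.

[17] B. Collins, & P. Śniady (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. Comm. Math. Phys., 264, 773–795.

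[18] B. Collins, & C. Male (2014). The strong asymptotic freeness of Haar and deterministic matrices. Ann. Sci. Éc. Norm. Supér., 47, 147–163.

[19] U. Haagerup (1979). An example of a non nuclear C\*-algebra which has the metric approximation property. Invent. Math., 50, 279–293.

[20] R. J. Zimmer (1984). Ergodic Theory and Semisimple Groups. Birkhäuser.

[21] D. Ruelle (1979). Ergodic theory of differentiable dynamical systems. Publ. Math. IHÉS, 50, 27–58.

## Appendix A. Technical proofs

### Proof of Lemma 1

For $N\succ0$, the measurement update is
$$P-PC^\top(CPC^\top+N)^{-1}CP=\min_K\big[(I-KC)P(I-KC)^\top+KNK^\top\big],$$
the minimum being in the order $\preceq$. It is therefore at most $P$, nondecreasing in $(P,N)$, and homogeneous of degree one in $(P,N)$. The causal update in (3) uses $N=\Sigma_m+D_a(t)$, and the anticausal one uses $N=\Sigma_m+D_c(t)$.

So (3) reads $X=\mathcal F(X)$ for $X=(P_k^-(t))_{k,t}$, with $\mathcal F$ continuous and monotone. The iterates $\mathcal F^n(0)$ increase and are bounded by the open-loop covariances. Their limit $X_*\succ0$ is a solution. It lies below every *supersolution*, that is, every $X\succeq0$ with $\mathcal F(X)\preceq X$.

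Let $X$ be another solution, and let $\theta\ge1$ be minimal with $X\preceq\theta X_*$. Then
$$X\preceq\mathcal F(\theta X_*)\preceq\theta X_*-(\theta-1)(\Sigma_{k,t})_{k,t},$$
which contradicts minimality unless $\theta=1$. Hence $X=X_*$.

Finally, the solution on a larger horizon restricts to a supersolution on $H$, and $LX_*$ is a supersolution for the new noise covariances. ∎

### Proof of Theorem 1

For a word $\omega$ in the letters $c,a$, let $O_\omega$ be the corresponding product of $O_c,O_a$. We use two facts, which hold a.s. as $d\to\infty$.

- By asymptotic freeness [17], $d^{-1}\mathrm{tr}(O_\omega O_{\omega'}^\top)\to0$ for $\omega\ne\omega'$.
- By strong convergence [18, Theorem 1.5] and Haagerup's inequality [19], for scalars $a_\omega$,
$$\lim_d\Big\|\sum_{|\omega|=n}a_\omega O_\omega\Big\|\le(n+1)\Big(\sum_{|\omega|=n}a_\omega^2\Big)^{1/2}.$$

In the original system, put $e_k=x_k-\hat x_k^-$. Equations (2) are equivalent to $e_c(t_0)=v_c(t_0)$ and
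$$e_c(t+1)=A_{c,t+1}\big[(I-K_c(t)C_{c,t})e_c(t)-K_c(t)C_{a,t}e_a(t)-K_c(t)v_m(t)\big]+v_c(t+1),$$
together with their mirror images. Stack $e=(e_c,e_a,v_m)$ and $v=(v_c,v_a,v_m)$ over $H$. Then $e=(M_c+M_a)e+v$, where $M_k$ vanishes outside the rows of $e_k$. For the rotated system this becomes
$$e=\mathbf M_de+v,\qquad\mathbf M_d=M_c\otimes O_c+M_a\otimes O_a .$$

Let $\mathbf P$ be block diagonal with blocks $P_c^-(t),P_a^-(t),\Sigma_m$, and let $\mathbf\Sigma\succ0$ be the covariance of the original $v$. Different block rows of $M_k$ involve different times, so $M_k\mathbf PM_k^\top$ is block diagonal. Thus (3) gives
$$\mathbf P=\mathcal L(\mathbf P)+\mathbf\Sigma,\qquad\mathcal L(X)=M_cXM_c^\top+M_aXM_a^\top .$$
Hence $\mathcal L(\mathbf P)\preceq\theta\mathbf P$ for some $\theta<1$. It follows that
$$\sum_{|\omega|=n}M_\omega M_\omega^\top=\mathcal L^n(I)=O(\theta^n),\qquad \mathbf P=\sum_\omega M_\omega\mathbf\Sigma M_\omega^\top.$$

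Apply the second fact to each $d\times d$ block of $\mathbf M_d^n=\sum_{|\omega|=n}M_\omega\otimes O_\omega$. This gives $\limsup_d\|\mathbf M_d^n\|=O(n\theta^{n/2})$, which is below $1$ for some $n$. Also $\|\mathbf M_d\|\le\|M_c\|+\|M_a\|$. Therefore the Neumann series for $(I-\mathbf M_d)^{-1}$ converges geometrically, uniformly for large $d$. This proves unique solvability, and
$$\tau_d\,\mathrm{Cov}[e]=\sum_{n,n'}\ \sum_{|\omega|=n,\,|\omega'|=n'}M_\omega\mathbf\Sigma M_{\omega'}^\top\,\frac{\mathrm{tr}(O_\omega O_{\omega'}^\top)}d .$$
By the first fact and dominated convergence in $(n,n')$, the limit is $\mathbf P$. ∎

### Proof of Theorem 2

Independence of the switching sequences enters through the next lemma. Its proof uses Zimmer's device of combining ergodicity with the local closedness of algebraic orbits.

**Lemma 2.** *Let $U(0)$ be a subspace depending measurably on $(s_c,s_a)$, and let $U(t)$ be its time shifts. If $U(t+1)=A_{c,t+1}U(t)$ a.s., then $U(0)$ is a.s. a function of $s_c$ alone.*

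*Proof.* Keep $s_c$ and take independent copies $s_a^1,s_a^2,\dots$ of $s_a$. They yield subspaces $U^1(t),U^2(t),\dots$, and the joint shift is ergodic.

Fix $m$. The matrix $A_{c,1}$ maps $\sum_{i\le m}U^i(0)$ onto $\sum_{i\le m}U^i(1)$. The two dimensions have the same law, so they are a.s. equal. Hence $A_{c,1}$ agrees on the first sum with an invertible matrix. The orbit of $(U^1,\dots,U^m)$ under the general linear group is therefore shift invariant.

Orbits of real algebraic actions are locally closed [20, Theorem 3.1.3], so distinct orbits have distinct closures. An orbit is thus determined by which sets of a countable topological base it meets. By ergodicity, $(U^1,\dots,U^m)$ lies a.s. in one deterministic orbit.

Let $\mathcal A_m=\{X:XU^i\subseteq U^i\text{ for all }i\le m\}$. Its dimension is constant on orbits, hence deterministic, and it is nonincreasing in $m$. Choose $m$ with $\mathcal A_m=\mathcal A_{m+1}$ a.s. The tuples $(U^1,\dots,U^m,U^{m+1})$ and $(U^1,\dots,U^m,U^{m+2})$ have the same law, so they lie in the same orbit. Thus some invertible $X\in\mathcal A_m$ maps $U^{m+1}$ onto $U^{m+2}$. Since $X\in\mathcal A_{m+1}$, these two subspaces coincide. They are conditionally i.i.d. given $s_c$, so their conditional law is a point mass. ∎

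*Step 1: the diverging directions.* For positive semidefinite matrices $X$ that are nondecreasing in $H$, define
$$\operatorname{div}X=\{\xi:\sup_H\xi^\top X\xi<\infty\}^\perp .$$
The set in braces is a subspace. Directly from the definition, $\operatorname{div}$ is monotone in $X$, ignores added constants, and satisfies $\operatorname{div}(MXM^\top)=M\operatorname{div}X$. By Dini's theorem on the unit sphere of $\operatorname{div}X$, the $\dim(\operatorname{div}X)$ largest eigenvalues of $X$ tend to infinity.

Put $U_k(t)=\operatorname{div}P_k^-(t)$ and $W_k(t)=C_{k,t}U_k(t)=\operatorname{div}D_k(t)$. By (3),
$$\operatorname{div}P_c(t)\subseteq U_c(t),\qquad U_c(t+1)=A_{c,t+1}\operatorname{div}P_c(t).$$
So $\dim U_c(t)$ is nonincreasing and stationary, hence a.s. constant in $t$. This forces $\operatorname{div}P_c(t)=U_c(t)$ and $U_c(t+1)=A_{c,t+1}U_c(t)$.

With $N_c(t)=\Sigma_m+D_a(t)$, we have
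$$C_{c,t}P_c(t)C_{c,t}^\top=N_c(t)-N_c(t)S(t)^{-1}N_c(t)\preceq N_c(t).$$
Hence $W_c(t)\subseteq W_a(t)$, and by symmetry $W_c(t)=W_a(t)$. By Lemma 2 and its mirror image, $W_c(t)$ is a function of $s_c$ and $W_a(t)$ is a function of $s_a$. Being equal and independent, they equal a deterministic subspace $W$, which by stationarity does not depend on $t$.

If $W\ne\{0\}$, the filter is divergent. If $W=\{0\}$, then $C_{c,t}U_c(t)=\{0\}$ for all $t$. The word of Standing Assumption 2 occurs a.s., and $U_c$ vanishes where it starts. Since the dimension is constant, $U_c(t)=\{0\}$ for all $t$. The same holds for $U_a$, so the filter is bounded.

*Step 2: an information inequality.* Let $r=\dim W\ge1$. By Lemma 1, $W$ does not depend on the noise covariances. Take $\Sigma_m=I$, $\Sigma_k(i)=\delta I$ and $H=\{1,\dots,T\}$. Set $N_a=I+D_c$ and $\Gamma_k=S^{-1/2}N_kS^{-1/2}$. At each time,
$$0\prec\Gamma_k\preceq I,\qquad\Gamma_c+\Gamma_a=I+S^{-1}.$$
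Let the columns of $V$ be orthonormal eigenvectors for the $r$ largest eigenvalues $\sigma_1\ge\dots\ge\sigma_r$ of $S$. Fischer's inequality and $\Gamma_k\preceq I$ give $\det\Gamma_k\le\det(V^\top\Gamma_kV)$. The arithmetic–geometric mean inequality then yields
$$(\det\Gamma_c)^{1/r}+(\det\Gamma_a)^{1/r}\le\tfrac1r\mathrm{tr}\,V^\top(I+S^{-1})V\le1+1/\sigma_r .\tag{7}$$

Let $Y_k$ be the covariance, given the modes, of $(C_{k,t}x_k(t))_{t\in H}$. The matrices $S(t)$ are the innovation covariances of an ordinary KF for subsystem $k$ with independent measurement noises of covariance $N_k(t)$. Writing $\mathbf N_k=\mathrm{diag}(N_k(t))\succeq I$, we get
$$\prod_t\det\Gamma_k(t)^{-1}=\frac{\det(Y_k+\mathbf N_k)}{\det\mathbf N_k}\le\det(I+Y_k).$$
Put $J_k=T^{-1}\mathbb E\log\det(I+Y_k)$. Averaging (7) and applying Jensen's inequality gives
$$e^{-J_c/r}+e^{-J_a/r}\le1+\frac1T\sum_{t=1}^T\mathbb E\frac1{\sigma_r(t)} .\tag{8}$$
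The last average tends to zero as $T\to\infty$. Indeed, every term is at most $1$. By monotonicity, all but $2n$ terms are at most $\mathbb E[1/\sigma_r(0)]$ for the horizon $\{-n,\dots,n\}$, and this tends to zero with $n$ by Step 1.

*Step 3: from information to entropy.* We treat $k=c$. Let $B$ be the block bidiagonal matrix with identities on the diagonal and the blocks $-A_{c,t}$ below it. The stacked state has covariance $\delta B^{-1}B^{-\top}$, and $\det B=1$. With $\mu=\delta\max_i\|C_c(i)\|^2$,
$$\det(I+Y_c)\le\det\big(I+\mu(BB^\top)^{-1}\big)=\det(BB^\top+\mu I).$$

Let $T$ be a multiple of $L$, and apply Fischer's inequality to groups of $L$ consecutive times. This gives
$$J_c\le L^{-1}\mathbb E\log\det(FF^\top+\mu I),$$
where $F$ maps $(x_0,\dots,x_L)$ to $(x_t-A_{c,t}x_{t-1})_{t=1}^L$. The first group lacks the column of $x_0$, which only lowers its determinant.

Let $\Phi$ stack the products $\Phi_t=A_{c,t}\cdots A_{c,1}$ for $t\le L$. Then $F=B_L[-\Phi,\ I]$, where $B_L$ is the matrix $B$ for $T=L$. As $\delta\to0$, the bound on $J_c$ therefore tends to
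$$j_c(L)=\frac1L\,\mathbb E\log\det\Big(I+\sum_{t=1}^L\Phi_t^\top\Phi_t\Big).$$

By the multiplicative ergodic theorem [21], there is a.s. an orthonormal basis $(b_i)$ such that the limits of $t^{-1}\log\|\Phi_tb_i\|$ are the Lyapunov exponents, with multiplicities. Hadamard's inequality bounds the last determinant by $\prod_i(1+\sum_{t\le L}\|\Phi_tb_i\|^2)$. The normalized logarithms are uniformly bounded above, so Fatou's lemma gives $\limsup_Lj_c(L)\le2h_c$.

Letting $T\to\infty$, then $\delta\to0$, then $L\to\infty$ in (8) proves (4). ∎

### Proof of Corollary 1

Part 1 holds because the left side of (4) is nondecreasing in $r$.

For part 2 it suffices to show that $W\ne\mathbb R^{n_y}$ implies $W=\{0\}$. Take $0\ne\xi\perp W$. If the outputs $\xi^\top C_c(\cdot)$ satisfy Standing Assumption 2, the argument at the end of Step 1 gives $U_c=\{0\}$, and we are done. To build the required word, suppose the current word has a nonzero common kernel vector. Its propagated state $x$ is nonzero, and the images of $x$ under all mode products, including the empty one, span the state space. Since $\xi^\top C_c(i)A_c(i)\ne0$ for some $i$, an extension of the word detects $x$. This lowers the dimension of the common kernel, and we repeat.

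For part 3, sufficiency is part 1. If the filter is bounded, the limit solution is constant in time. We claim that
$$\mathsf M(A_k)^{-2}\ge1-D_k/S.$$
This is clear if $\mathsf M(A_k)=1$. Otherwise choose $V$ of full row rank with $VA_k=A'V$, where $A'$ carries the eigenvalues of modulus greater than one. Write $P=P_k^-$. Since $PV^\top(VPV^\top)^{-1}VP\preceq P$, the rank-one determinant formula gives
$$\det(VP_kV^\top)\ge(1-D_k/S)\det(VPV^\top).$$
The claim now follows by taking determinants in $VPV^\top\succeq A'VP_kV^\top A'^\top$. Adding the two claims gives $\mathsf M(A_c)^{-2}+\mathsf M(A_a)^{-2}\ge1+\Sigma_m/S>1$. ∎

### Proof of Theorem 3

By Lemma 1 we may take unit noise variances. Define
$$u_t=\frac1{D_c(t)}+\frac1{D_a(t)},\qquad\alpha_t=\frac{C_{c,t-1}^2}{A_{c,t}^2C_{c,t}^2},\qquad\beta_t=\frac{C_{a,t+1}^2}{A_{a,t}^2C_{a,t}^2}.$$
Then $\beta_t\alpha_{t+1}=\kappa_t$, $\mathbb E\log\alpha_t=-2\lambda_c$ and $\mathbb E\log\beta_t=-2\lambda_a$.

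The quantity $C_{c,t}^2P_c(t)=D_c(1+D_a)/(1+D_c+D_a)$ lies between $1/u_t$ and $1/u_t+1$. Also,
$$\alpha_tD_c(t)=C_{c,t-1}^2P_c(t-1)+C_{c,t-1}^2/A_{c,t}^2.$$
Hence, for a large deterministic constant $b$ and $w_t=u_t/(1+bu_t)$,
$$\alpha_tw_{t-1}\le1/D_c(t)<\alpha_tu_{t-1}\qquad(t>t_0).\tag{9}$$
Adding the mirror inequality gives, at interior times,
$$\alpha_tw_{t-1}+\beta_tw_{t+1}\le u_t<\alpha_tu_{t-1}+\beta_tu_{t+1}.\tag{10}$$
We choose $b$ so large that also $u_t\le b$ everywhere and $u_t\ge1/b$ at both ends of $H$. In the bounded case, the stationary limit satisfies (9), (10) and $u_t\le b$ on all of $\mathbb Z$.

Let $G$ be the matrix whose only nonzero entries are $G_{t,t-1}=\alpha_t$ and $G_{t,t+1}=\beta_t$. For an interval $J$, put $Z_J=\det(I-G_J)$. Define $\zeta_t^{(0)}=1$ and $\zeta_t^{(m+1)}=1-\kappa_t/\zeta_{t+1}^{(m)}$. Expansion along the first row gives $\zeta_t^{(m)}=Z_{[t,t+m]}/Z_{[t+1,t+m]}$.

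**Lemma 3.** *Condition (6) holds if and only if all $\zeta_t^{(m)}$ are a.s. positive. In that case $\zeta_t^{(m)}\downarrow\zeta_t\ge1-g_tz\ge f_t/z$. Moreover, $\gamma$ is unchanged by reversing time and exchanging the two subsystems.*

*Proof.* Under (6), the lower bounds and the monotonicity in $m$ follow by induction.

Conversely, every finite word of mode pairs has positive probability, so positivity holds for all words. Let $z$ be the supremum of $x=f_t/\zeta_t^{(m)}$ over all $m$ and all words. Prefixing the pair $(i,j)$ to a word shows that $g(i,j)x<1$ and $f(i,j)/(1-g(i,j)x)\le z$. Thus $z<\infty$, and taking the supremum over $x$ gives (6).

Finally, $\gamma=\lim_TT^{-1}\mathbb E\log Z_{[1,T]}$. The reversal preserves this determinant. It also exchanges $f$ with $g$, and $z$ with $1/z$. ∎

*Divergence implies the two conditions.* Put $\eta_t=\alpha_tw_{t-1}/w_t$. By (9), $\eta_t\le1+b^2$. Dividing the left inequality of (10) by $w_t$ gives
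$$\eta_t+\kappa_t/\eta_{t+1}\le1+bu_t ,$$
and in particular $\eta_{t+1}\ge\kappa_t/(1+b^2)$.

Let $\bar\eta_t=\limsup_{H\uparrow\mathbb Z}\eta_t$. Under divergence $u_t\to0$, so
$$0<\bar\eta_t\le1-\kappa_t/\bar\eta_{t+1}.$$
By induction, $\bar\eta_t\le\zeta_t^{(m)}$ for all $m$. Lemma 3 gives (6) and $\bar\eta_t\le\zeta_t$.

On $H=\{1,\dots,T\}$ we have
$$\sum_{t=2}^T\log\eta_t=\sum_{t=2}^T\log\alpha_t+\log(w_1/w_T),$$
and the last term is bounded. For all but $2n$ values of $t$, stationarity bounds $\mathbb E\log\eta_t$ by $\mathbb E\sup_{H'\supseteq[-n,n]}\log\eta_0$, the supremum being over horizons $H'$. Divide by $T$, and let $T\to\infty$ and then $n\to\infty$. Monotone convergence gives
$$-2\lambda_c\le\mathbb E\log\bar\eta_0\le\gamma .$$
By reversal, $-2\lambda_a\le\gamma$ as well.

*Boundedness and (6) imply $\gamma+2\min(\lambda_c,\lambda_a)<0$.* We use an elementary fact about a stationary ergodic real sequence $(R_t,Q_t)$ with $Q_t$ bounded. If $R_t-R_{t+1}=Q_t$ a.s., then $\mathbb EQ_0=0$. If $R_t-R_{t+1}<Q_t$ a.s., then $\mathbb EQ_0>0$. Both follow from the ergodic theorem for $Q_t$ and for $Q_t-R_t+R_{t+1}\ge0$, since $(R_1-R_{T+1})/T\to0$ in probability.

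For the stationary limit, put $\rho_t=\alpha_tu_{t-1}/u_t$. The left inequality of (10) bounds $\rho_t$ above and away from zero. The fact then gives $\mathbb E\log\rho_0=-2\lambda_c$.

The right inequality of (10) reads $\rho_t+\kappa_t/\rho_{t+1}>1$, whereas $\zeta_t+\kappa_t/\zeta_{t+1}=1$. Thus $X_t=\zeta_t-\rho_t$ satisfies
$$X_t<\frac{\kappa_t}{\zeta_{t+1}\rho_{t+1}}X_{t+1}.$$
In particular, $X_t\ge0$ implies $X_{t+1}>0$. By stationarity and ergodicity, either all $X_t$ are a.s. negative or all are a.s. positive.

In the first case, $\gamma<\mathbb E\log\rho_0=-2\lambda_c$. In the second, apply the fact to $R_t=\log X_t$:
$$0<\mathbb E\log\kappa_0-\gamma-\mathbb E\log\rho_0=-2\lambda_a-\gamma .$$
The dichotomy of Theorem 2 completes the proof. ∎

### Proof of Corollary 2

In part 1, $f$ depends only on $i$ and $g$ only on $j$. Condition (6) becomes $4\max f\max g\le1$, that is, $\min_i|A_c(i)|\min_j|A_a(j)|\ge2$. The assumed pair of modes violates it.

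For part 2, assume (6). Lemma 3 and reversal give $\gamma\ge\mathbb E\log(f_0/z)$ and $\gamma\ge\mathbb E\log(g_0z)$. Averaging yields $\gamma\ge-\lambda_c-\lambda_a$, so the second condition of Theorem 3 is automatic. ∎

### Proof of Theorem 4

Boundedness for $\varepsilon>0$ follows from Corollary 2. At $\varepsilon=0$, condition (6) holds with $z=1$, and $\zeta_t\ge1/2$. Since $2\lambda_k>\log2$, the filter diverges.

By Lemma 1 we may again take unit noises. The constant $b$ can be chosen independently of small $\varepsilon$. Write $2-\varepsilon=2\cos\phi$, so that $\phi\sim\sqrt\varepsilon$.

Call the bond $(t,t+1)$ *good* if $s_a(t)=s_c(t+1)=1$. Bonds are independently good with probability $p=\pi_1^c\pi_1^a$. A good bond has $\beta_t=\alpha_{t+1}=1/(2\cos\phi)$. For small $\varepsilon$, every other bond has $\kappa_t\le\kappa_*$, with a fixed $\kappa_*<1/4$. Fix $\delta\in(0,1)$.

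*Upper bound.* Let $n=\lceil(1+\delta)\pi/\phi\rceil$ and $N=\lceil p^{-(1+\delta)n}\rceil$. Since $Np^n/n\to\infty$, with probability tending to one $[1,N]$ contains an interval $J$ of $n$ sites joined by good bonds.

Multiply the left inequality of (10) at the $j$-th site of $J$ by $\sin(\pi j/(n+1))$ and sum, dropping the terms outside $J$. As $u_t=(1+bu_t)w_t$, this gives
$$1+b\max_Ju\ge\frac{\cos(\pi/(n+1))}{\cos\phi}\ge1+c_\delta\varepsilon,\qquad c_\delta>0 .$$
By (10), neighbouring values of $u$ have bounded ratios. By (9), $1/P_c^-(0)\ge\alpha_0w_{-1}$. Hence $\log P_c^-(0)\le O(N+\log(1/\varepsilon))$, and
$$\sqrt\varepsilon\log\log P_c^-(0)\le(1+\delta)^2\pi\log(1/p)+o(1).$$

*Lower bound.* Now let $n=\lfloor(1-\delta)\pi/\phi\rfloor$ and $N=\lfloor p^{-(1-\delta)n}\rfloor$. With probability tending to one, $J=[-N,N]$ contains no run of $n$ good bonds. We work on this event.

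Since $2\lambda_k>\log2$ at $\varepsilon=0$, we can fix small $\theta,\varepsilon_0>0$ such that, at $\varepsilon=\varepsilon_0$,
$$1-\frac{2\kappa_*}{1-\theta}\ge\frac{1+\theta}2,\qquad\mathbb E\log\frac{2\alpha_0}{1-\theta}<0,\qquad\mathbb E\log\frac{2\beta_0}{1-\theta}<0 .$$

We claim that $\zeta_t^{(N-t)}\ge(1-\theta)/2$ on $J$ for small $\varepsilon$. These numbers are computed from right to left, starting at $1$, by the increasing maps $x\mapsto1-\kappa_t/x$. A bond that is not good maps $[(1-\theta)/2,\infty)$ into $[(1+\theta)/2,1]$. A good bond maps
$$\chi(x)=\frac{\sin(x+\phi)}{2\cos\phi\,\sin x}=\frac{1+\tan\phi\,\cot x}2$$
to $\chi(x+\phi)$. For small $\varepsilon$, we have $|\chi-1/2|\le\theta/2$ on $[\delta\pi/2,\pi-\delta\pi/2]$. Each good run therefore starts at or above $\chi(\delta\pi/2)$. After $j<n$ bonds, the value is at least $\chi(\delta\pi/2+j\phi)\ge(1-\theta)/2$. This proves the claim, and the same argument applies from left to right.

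The matrix $I-G_J$ thus has positive trailing principal minors and nonpositive off-diagonal entries, so its inverse is nonnegative. By (10), the vector $(I-G_J)u$ is at most $b\alpha_{-N}$ at the left end, at most $b\beta_N$ at the right end, and negative elsewhere. Cramer's rule gives
$$\alpha_{-N}\,\big[(I-G_J)^{-1}\big]_{0,-N}=\prod_{t=-N}^0\frac{\alpha_t}{\zeta_t^{(N-t)}},$$
and a mirror formula at the right end. Consequently,
$$\frac1{P_c^-(0)}\le u_0\le b\prod_{t=-N}^0\frac{2\alpha_t}{1-\theta}+b\prod_{t=0}^N\frac{2\beta_t}{1-\theta}.$$
The factors are nondecreasing in $\varepsilon$. By the law of large numbers at $\varepsilon_0$, the right side is at most $e^{-c'N}$ with probability tending to one, for a fixed $c'>0$. Hence
$$\sqrt\varepsilon\log\log P_c^-(0)\ge(1-\delta)^2\pi\log(1/p)-o(1).$$
Since $\delta$ is arbitrary, the two bounds prove the theorem. ∎
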